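# Policy Gradients in Partially Observable Semi-Markov Decision Problems: Nearly Matching Error Bounds When Few Decisions Take Effect

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Vien, Lee and Chung [1] studied the approximation and estimation errors of one single-path gradient estimator for semi-Markov decision processes (SMDPs). We ask how small the error can be when both the estimator and the exploration may be chosen freely. Consider finite partially observable SMDPs that mix in $\tau$ decisions and in which a decision affects the next state with probability at most $\delta$. Let $\lambda_1\ge\dots\ge\lambda_K$ be the eigenvalues of the policy's Fisher matrix. Assume that this matrix, $\tau$ and $\delta$ are known, that action probabilities are bounded below, and that Fisher-normalized scores have squared norm at most $\delta\tau$, which forces $K\le\delta\tau$. For $\tau\ge4000$ and $T\ge\tau(\delta\tau)^4$ decisions, we prove that the minimax squared error of the gradient is

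$$\frac{\tau^2}{T}\sum_{k=1}^K\lambda_k\min\{1,\delta\sqrt k\}$$

up to logarithmic factors. The lower bound covers every adaptive experiment. The upper bound is attained by parameter noise that shrinks as Fisher information accumulates. In a simple example, every on-policy method and every reward-only method is worse by a factor $\sqrt K$, up to logarithms.

**key words:** *semi-Markov decision processes, partial observability, policy gradient, exploration, approximation and estimation errors, minimax bounds*

## 1. Introduction

A controller of a continuous-time system often issues many more decisions than the system responds to. A control setting matters only if some event occurs while it is in force. Under partial observation, the controller need not know when this has happened. This paper determines what that ignorance costs when the gradient of the average reward is estimated from one sample path.

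A partially observable SMDP (POSMDP) has a finite state set $\mathcal S$, a finite observation set $\mathcal Y$, and actions $\mathcal U=\{1,\dots,M\}$. At the $t$th decision we write:

- $x_t$: the hidden state.
- $y_t$: the observation, whose law depends on $x_t$.
- $u_t$: the action.
- $\sigma_t$, $r_t$: the time until the next decision, and the reward earned in that time.

The joint law of $(x_{t+1},r_t,\sigma_t)$ depends only on $(x_t,u_t)$. The transition probabilities are $p_{ij}(u)$.

A policy chooses $u$ on observing $y$ with probability $\mu(y,u,\theta)$, which is continuously differentiable in $\theta\in\mathbb R^K$. Let $P$ be the resulting transition matrix of the embedded chain and $\pi$ its stationary distribution. Let $\bar r$ and $\bar\sigma$ be the vectors of mean reward and mean holding time in each state. The reward per unit time is

$$J(\theta)=\frac{R(\theta)}{D(\theta)},\qquad R=\pi'\bar r,\quad D=\pi'\bar\sigma, \tag{1}$$

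where the prime denotes transposition. The denominator is missing from Eq. (8) of [1], but is needed for a time average.

We fix the point $\theta$ at which $\nabla J$ is wanted and drop it from the notation. With $p$ the stationary law of the observation, the score and the Fisher matrix are

$$\psi(y,u)=\frac{\nabla\mu(y,u)}{\mu(y,u)},\qquad F=\sum_{y,u}p(y)\mu(y,u)\,\psi(y,u)\psi(y,u)'.$$

We rotate coordinates so that $F=\mathrm{diag}(\lambda_1,\dots,\lambda_K)$ with $\lambda_1\ge\dots\ge\lambda_K$. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ denote the Euclidean, operator and Frobenius norms.

### 1.1 Assumptions

The first assumption fixes the scales of reward and time.

**Assumption 1:** Given any state and action, $E r_t^2\le4$, $E\sigma_t^2\le4$ and $E\sigma_t\ge1$.

**Assumption 2:** For an integer $\tau$, any two rows of $P^\tau$ are within total variation distance $1/2$.

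Mixing is required only at $\theta$. It makes $\pi$ unique and differentiable near $\theta$.

**Assumption 3:** For some $\delta\in(0,1]$ and all states $i$, $\sum_j\min_u p_{ij}(u)\ge1-\delta$.

Equivalently, there are stochastic matrices $p^0$ and $p^1(u)$ such that

$$p_{ij}(u)=(1-\delta)p^0_{ij}+\delta p^1_{ij}(u). \tag{2}$$

We can therefore generate each transition with a hidden coin $\iota_t\sim\mathrm{Bernoulli}(\delta)$. We call the decision *effective* when $\iota_t=1$. Every POSMDP satisfies Assumption 3 with $\delta=1$, and the assumption does not restrict how immediate rewards or holding times depend on the action. The expected number of effective decisions per mixing time is

$$\kappa=\delta\tau .$$

**Assumption 4:** $F$ is nonsingular, and for all $y,u$,

$$\mu(y,u)\ge\mu_0>0,\qquad \psi(y,u)'F^{-1}\psi(y,u)\le\kappa .$$

Averaging the last inequality gives $K\le\kappa$. Throughout, $c$ and $C$ are positive constants that depend only on $\mu_0$ and may change from line to line. Note that $M\le1/\mu_0$.

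## 2. Policy Gradient SMDP

The algorithms of [1] extend those of Baxter and Bartlett [2], [3]. They follow the policy and correlate rewards with a trace of past scores. Every decision adds noise to this trace, whether or not it was effective. Munos [4] and Park, Kim and Kim [5] showed that the variance of the usual score estimator can diverge as decisions become frequent.

The standard alternative is to perturb the parameter and hold the perturbation [6]–[8]. Vemula, Sun and Bagnell [9] proved upper bounds for one algorithm of each kind. Their bound grows with the horizon for action noise and with the dimension for parameter noise. Tang, Choromanski and Kucukelbir [10] combined the two through control variates.

These analyses do not say how well an arbitrary exploration scheme can do. Lower bounds are known for related problems: gradient estimation from noisy values of a smooth function [11], off-policy evaluation with hidden states [12], and the dependence of discounted policy optimization on the target accuracy [13]. We know of no earlier matching bounds for the problem defined next.

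Fix $\mu,p,\tau,\delta$. Let $\mathcal M$ be the class of all finite POSMDPs that satisfy Assumptions 1–3 and have stationary observation law $p$. The number of hidden states is unrestricted.

**Definition 1:** A *learner* knows $\mu,p,\tau,\delta$. It chooses each action by any randomized rule based on the current observation and all earlier observations, actions, rewards and holding times. After $T$ decisions on one path it returns $\Delta\in\mathbb R^K$. Its risk is the supremum of $E|\Delta-\nabla J|^2$ over $\mathcal M$ and over initial states. The infimum of the risk over learners is $\mathcal R(T)$.

Put

$$V=\sum_{k=1}^K\lambda_k\min\{1,\delta\sqrt k\},\qquad \ell=\log(3\delta T).$$

**Theorem 1:** Let $\mu,p,\tau,\delta$ satisfy Assumption 4, and let $\tau\ge4000$ and $T\ge\tau\kappa^4$. Then

$$\frac{c}{\log(3K)}\,\frac{\tau^2V}{T}\ \le\ \mathcal R(T)\ \le\ C\ell^8\,\frac{\tau^2V}{T}.$$

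**Proof:** Combine Theorems 3 and 4(i). □

Both bounds hold for each policy class that satisfies Assumption 4. Up to logarithms and constants, the difficulty of such a class is therefore determined by its Fisher spectrum.

The square root has a simple origin. Perturb $d$ coordinates with variance $w$ each, in units of the Fisher information of the effective decisions. A perturbation of known direction becomes statistically visible when $wd\approx1$. A perturbation of random direction becomes visible only when $w^2d\approx1$, which is Ingster's detection boundary [14]. The system never sees the direction, so the learner can take $w\approx d^{-1/2}$ and still obtain a nearly linear mean response. Its variance exceeds that of a trace restricted to the effective decisions by the factor $1/w\approx\sqrt d$. Conversely, a system can run the detection test itself and withhold all information when it detects a larger perturbation.

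## 3. Policy Gradient in Partially Observable SMDP

The argument above ignores the fact that observations depend on earlier actions. On a single stretch of the path, the system may concentrate the scores in a few directions, whatever their stationary covariance. Our algorithm responds by shrinking the perturbation in each direction as that direction is used.

Split the coordinates into the nonempty groups $I=\{k\le K:2^i\le k<2^{i+1}\}$, $i\ge0$. A subscript $I$ denotes restriction to a group. For each group put

$$d=|I|,\qquad\Lambda=\sum_{k\in I}\lambda_k,\qquad V_I=\Lambda\min\{1,\delta\sqrt d\}.$$

Assumption 4, and the fact that $d\le k$ for $k\in I$, give

$$|\psi_I|^2\le\kappa\Lambda\le\tau V_I,\qquad \sum_IV_I\le V. \tag{3}$$

Let $q=\lceil30\ell\rceil$ and $L=q\tau$. For $j=1,\dots,q$ define

$$w_0=\frac1{20q\sqrt d},\qquad w_j=\frac{j^2w_0}{q^3},\qquad \alpha_j=\frac{2(-1)^{j+1}(q!)^2}{(q-j)!\,(q+j)!}.$$

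Let $c_*=2/E|G|\approx2.507$, where $G$ is a standard normal variable. Let $A(y)$ be the $M\times d$ matrix with rows $c_*\psi_I(y,u)'$.

---

**Algorithm 1:** One block for the group $I$

1. Follow $\mu$ for $L+1$ decisions. Record the score $\psi^\circ$, reward $r^\circ$ and holding time $\sigma^\circ$ of the last one.

2. Make $L$ more decisions, numbered $t=1,\dots,L$.

   (a) If $\delta\sqrt d>1$, follow $\mu$ and set $Z=\sum_t\psi_I(y_t,u_t)$.

   (b) Otherwise draw $j$ uniformly from $\{1,\dots,q\}$ and put $w=w_j$. Set $H_0=c_*^2M\kappa F_I$ and $z_0=H_0^{1/2}g_0$. After seeing $y_t$, put $A_t=A(y_t)$ and
   $$H_t=H_{t-1}+\delta A_t'A_t,\qquad z_t=z_{t-1}+\sqrt\delta\,A_t'g_t,$$
   $$\xi_t=\tilde g_t+\sqrt w\,A_tH_t^{-1}z_t .$$
   Here $g_0\in\mathbb R^d$ and $g_t,\tilde g_t\in\mathbb R^M$ are fresh standard normal vectors. Choose action $u$ with probability
   $$\mu(y_t,u)\Big[1+\tfrac12\Big(\operatorname{sgn}\xi_{t,u}-\sum_v\mu(y_t,v)\operatorname{sgn}\xi_{t,v}\Big)\Big]. \tag{4}$$
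   At the end set $Z=q\alpha_jz_L/\sqrt w$.

3. Follow $\mu$ for one decision, in state $x_{L+1}$. Record its reward $r$ and holding time $\sigma$.

4. Return $r^\circ$, $\sigma^\circ$, $Zr+\psi_I^\circ r^\circ$ and $Z\sigma+\psi_I^\circ\sigma^\circ$.

---

**Algorithm 2:** Gradient estimate

1. Along one path, run $n$ blocks for each group, with $n$ as large as $T$ decisions allow. If $n=0$, return $\Delta=0$.

2. Average the first two outputs over all blocks and clip the averages to $[-2,2]$ and $[1,2]$. Call the results $\hat R$ and $\hat D$.

3. Average the last two outputs within each group, and concatenate the groups into $\Delta_R,\Delta_D\in\mathbb R^K$.

4. Return $\Delta=\Delta_R/\hat D-\hat R\,\Delta_D/\hat D^2$.

---

The numbers in (4) are nonnegative and sum to one. The algorithm uses $p$ only through $F$, and it never learns which decisions were effective.

The vector $z_t$ plays the part of an eligibility trace. It is generated by the learner and drives the actions, and $\sqrt w H_t^{-1}z_t$ is the current parameter perturbation. The three phases are in the spirit of [1], [3]. The $\alpha_j$ are classical high-order difference weights, whose use for noisy gradients goes back to Fabian [15].

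## 4. Approximation Error

We have $\nabla R=(\nabla\pi)'\bar r+\pi'\nabla\bar r$, and likewise for $D$. The second term involves a single decision and is estimated by $\psi^\circ r^\circ$. The weight $Z$ must account for the first term.

**Theorem 2:** Let Assumptions 1–4 hold and let $T\ge\tau$. For every group $I$, every state at the start of the block, and every $f:\mathcal S\to[-2,2]$,

$$\big|E[Zf(x_{L+1})]-(\nabla_I\pi)'f\big|\le\frac{C\sqrt{\tau V_I}}{\delta T}.$$

Appendix A contains the proof.

A single perturbation in Step 2(b) can be too large for a useful Taylor expansion. The proof first averages over the perturbation. It then shows that the averaged response is analytic in $w$ on a disc of radius $w_0$, even though the system chooses the observations adaptively. The weights $\alpha_j$ extrapolate this response to $w=0$.

## 5. Estimation Error

**Theorem 3:** Let Assumptions 1–4 hold and let $T\ge\tau$. From every starting state, Algorithm 1 has $E|Z|^2\le C\ell^6\tau V_I$, and Algorithm 2 has

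$$E|\Delta-\nabla J|^2\le C\ell^8\,\frac{\tau^2V}{T}.$$

Appendix B contains the proof.

For the converse we also consider two classical families of methods.

**Definition 2:** A learner is *on-policy* if, given the past, it always draws $u_t$ from $\mu(y_t,\cdot)$. A learner is *reward-only* if it sees rewards and holding times but neither observations nor actions. Before each decision it posts an arbitrary map from observations to action distributions. The minimax risks of these two families are $\mathcal R_{\rm on}(T)$ and $\mathcal R_{\rm rew}(T)$.

The first family includes the partially observable estimators of [1]–[3], with any discount, baseline or critic computed from the observed path. The second includes finite differences, simultaneous perturbation and evolution strategies.

**Theorem 4:** Let Assumption 4 hold and let $\tau\ge4000$. Put $c_K=c/\log(3K)$.

(i) If $T\ge\tau\kappa^4$, then $\displaystyle\mathcal R(T)\ge c_K\frac{\tau^2}{T}\sum_k\lambda_k\min\{1,\delta\sqrt k\}$.

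(ii) If $T\ge\tau^2\kappa^2$, then $\displaystyle\mathcal R_{\rm on}(T)\ge c_K\frac{\tau^2}{T}\sum_k\lambda_k$.

(iii) If $T\ge\tau\kappa^4$, then $\displaystyle\mathcal R_{\rm rew}(T)\ge c_K\frac{\tau^2}{T}\sum_k\lambda_k\,\delta k$.

Appendix C contains the proof. We draw two consequences.

*Both classical families can be far from optimal.* Take $K\ge64$ equally likely observations and $\mu(y,\pm1,\theta)=(1\pm\tanh\theta_y)/2$ at $\theta=0$. Then every $\lambda_k$ equals $1/K$, and $\psi'F^{-1}\psi=K$. Let $\delta=1/K$, $\tau=K^2$ and $T\ge K^6$. Parts (ii) and (iii) both give a risk of at least a constant times $c_K\tau^2/T$. Algorithm 2 has risk at most $C\ell^8\tau^2/(T\sqrt K)$. For $T$ polynomial in $K$, it beats every member of both families by $\sqrt K$, up to powers of $\log K$.

*The upper bound is uniform in the decision rate.* Suppose a continuous-time system is controlled every $h$ time units and responds to the control only at the events of a Poisson clock of rate $\rho\le1/h$. Suppose it mixes in time $t_{\rm mix}$ and is run for time $t_{\rm run}$. Dividing rewards and holding times by $h$ leaves $J$ unchanged. We have $\delta=\rho h$, $\tau=t_{\rm mix}/h$ and $T=t_{\rm run}/h$, so

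$$\frac{\tau^2V}{T}=\frac{t_{\rm mix}^2}{t_{\rm run}}\sum_k\lambda_k\min\{1/h,\ \rho\sqrt k\}.$$

Neither $\kappa$ nor $\ell$ depends on $h$. Under Assumptions 1–4, Algorithm 2 therefore reaches any given accuracy in a running time that stays bounded as $h\to0$. By part (ii), the worst-case time over $\mathcal M$ that an on-policy learner needs for a sufficiently small error grows at least like $1/h$. With hidden states, the divergence found in [4], [5] cannot be removed by better processing of on-policy data.

## 6. Conclusion

Under Assumptions 1–4, for $\tau\ge4000$ and $T\ge\tau\kappa^4$, we have determined the minimax error of policy gradient estimation over all exploration schemes, up to logarithms. A nearly optimal learner perturbs roughly the leading $\delta^{-2}$ Fisher directions and uses ordinary score traces for the rest. The $k$th direction contributes $\lambda_k\min\{1,\delta\sqrt k\}$ to the rate. The corresponding lower bounds have $\lambda_k$ for on-policy methods and $\lambda_k\delta k$ for reward-only methods.

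We have not optimized the logarithms or the dependence on $\mu_0$. The results do not cover $K>\delta\tau$ or adaptation to unknown $F$, $\tau$ and $\delta$. They concern the gradient at one point, and the lower bounds use systems with many hidden states.

## Appendix A: Proof of Theorem 2

Put $N=3\delta T\ge3$. We repeatedly use

$$d\le\kappa\le N,\qquad 30\le q\le31N,\qquad 2^{-q}\le N^{-20}.$$

The identity matrix is written $\mathbf I$.

**Lemma 1:** Let $G_L$ be the gradient in $\theta_I$ of $E_\theta f(x_{L+1})$, with the law of $x_1$ held fixed at $\pi$. Then $|G_L-(\nabla_I\pi)'f|\le8\kappa2^{-q}\sqrt{\kappa\Lambda}$.

**Proof:** Differentiating $\pi'=\pi'P$ and iterating gives

$$(\nabla_I\pi)'f=\sum_{k\ge0}\pi'(\nabla_IP)P^kf,$$

and $G_L$ is the sum over $k<L$. For a function $v$ on $\mathcal S$, (2) shows that $\sum_jp_{ij}(u)v(j)$ varies with $u$ by at most $\delta\operatorname{osc}(v)$, where $\operatorname{osc}(v)=\max v-\min v$. Scores have conditional mean zero, so (3) gives

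$$|(\nabla_IP)v(i)|\le\delta\sqrt{\kappa\Lambda}\operatorname{osc}(v).$$

Assumption 2 gives $\operatorname{osc}(P^kf)\le4\cdot2^{-\lfloor k/\tau\rfloor}$. Sum over $k\ge q\tau$. □

The next three lemmas concern Step 2(b). Stack $g=(g_0,\dots,g_L)$ and define

$$B_t=[H_0^{1/2},\sqrt\delta A_1',\dots,\sqrt\delta A_t',0,\dots,0],\qquad \phi_t=A_tH_t^{-1}B_t .$$

These matrices depend only on $y_1,\dots,y_t$. We have $z_t=B_tg$ and $\xi_t=\tilde g_t+\sqrt w\phi_tg$. Since $B_LB_t'=B_tB_t'=H_t$,

$$B_L\phi_t'=A_t',\qquad \|\phi_t\|_{\rm F}^2=\operatorname{tr}(A_tH_t^{-1}A_t')\le\operatorname{tr}(A_tH_0^{-1}A_t')\le1. \tag{A·1}$$

The last step uses Assumption 4. It also gives $A_t'A_t\preceq H_0$, and hence

$$H_L\preceq(1+q\kappa)H_0,\qquad \operatorname{tr}H_L\le Cq\kappa^2\Lambda. \tag{A·2}$$

**Lemma 2:** For every observation sequence, $\delta\sum_t\phi_t'\phi_t\preceq4\mathbf I$ and $\delta\sum_t\|\phi_t\|_{\rm F}^2\le qd$.

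**Proof:** We use the potential arguments of online least squares [16]. Fix any vector $g$, and put $z_t=B_tg$, $a_t=H_t^{-1}z_t$ and $b_t=\sqrt\delta A_ta_t=\sqrt\delta\phi_tg$. Then

$$\begin{aligned}z_t'H_t^{-1}z_t&=\big(2a_t'z_{t-1}-a_t'H_{t-1}a_t\big)+2b_t'g_t-|b_t|^2\\&\le z_{t-1}'H_{t-1}^{-1}z_{t-1}+2|g_t|^2-\tfrac12|b_t|^2 .\end{aligned}$$

Summing, with $z_0'H_0^{-1}z_0=|g_0|^2$, gives $\sum_t|b_t|^2\le4|g|^2$. This is the first claim. By concavity of $\log\det$ and (A·2), the second sum satisfies

$$\sum_t\operatorname{tr}\big(H_t^{-1}(H_t-H_{t-1})\big)\le\log\frac{\det H_L}{\det H_0}\le d\log(1+q\kappa)\le qd.\qquad□$$

Rewards and holding times in Step 2 are not used, so we may generate its transitions by (2). Let $\omega$ consist of $x_1,\dots,x_{L+1}$, all $y_t$ and $\iota_t$, and the vectors $\xi_t$ of the *effective* decisions only. Stack $\xi_t$ and $\phi_t$ over the effective decisions into $\xi$ and $\Phi$, and put $\Gamma=\Phi\Phi'$.

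Write $P_w$ and $E_w$ for Step 2(b) run with a fixed $w\ge0$. Under $P_0$ the actions follow $\mu$ and $\omega$ is independent of $g$.

Ineffective actions do not influence $\omega$. Given $g$, the density of $\omega$ under $P_w$ relative to $P_0$ is therefore $\exp(\sqrt w\,\xi'\Phi g-w|\Phi g|^2/2)$. Integrating over $g$, as in the method of mixtures [17], gives the marginal density and the conditional mean

$$\rho_w=\det(\mathbf I+w\Gamma)^{-1/2}\exp\Big(\tfrac12\xi'w\Gamma(\mathbf I+w\Gamma)^{-1}\xi\Big),$$

$$E_w[z_L\mid\omega]=\sqrt w\,B_L\Phi'(\mathbf I+w\Gamma)^{-1}\xi. \tag{A·3}$$

Define the event $\mathcal E=\{\|\Gamma\|\le2q,\ \operatorname{tr}\Gamma\le3qd\}$, which is determined by $\omega$.

**Lemma 3:** $P_w(\mathcal E^c)\le N^{-20}$ for every $w\ge0$.

**Proof:** Put $X_t=\phi_t'\phi_t$ and $W_t=\sum_{i\le t}(\iota_i-2\delta)X_i$. The matrix $X_t$ is fixed before $\iota_t$ is drawn, and $\operatorname{tr}X_t\le1$. Taking the expectation over $\iota_t$ alone,

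$$\log Ee^{\iota_tX_t}\preceq\delta(e^{X_t}-\mathbf I)\preceq2\delta X_t.$$

Lieb's concavity theorem implies that $E\operatorname{tr}e^{H+Y}\le\operatorname{tr}\exp(H+\log Ee^Y)$ for fixed symmetric $H$ and random symmetric $Y$ [18]. The trace exponential is monotone, so $\operatorname{tr}e^{W_t}$ is a supermartingale. With Lemma 2,

$$E\operatorname{tr}(e^{W_L}-\mathbf I-W_L)\le-E\operatorname{tr}W_L=\delta E\sum_t\operatorname{tr}X_t\le qd .$$

Since $e^x-1-x\ge0$, the probability that $\lambda_{\max}(W_L)\ge q$ is at most $2qde^{-q}$. The scalar process $\exp(\operatorname{tr}W_t)$ is also a supermartingale, so $P_w(\operatorname{tr}W_L\ge q)\le e^{-q}$.

The nonzero eigenvalues of $\Gamma$ are those of $\sum_t\iota_tX_t$. Outside the two events above, Lemma 2 gives $\|\Gamma\|\le q+8$ and $\operatorname{tr}\Gamma\le q+2qd$. Finally, $3qde^{-q}\le N^{-20}$. □

On $\mathcal E$ we have $w_0\|\Gamma\|\le1/10$. Hence $\rho_w$ extends analytically to a neighborhood of the complex disc $|w|\le w_0$, using the principal root of each factor of the determinant.

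The next lemma is the key step. The matrix $\Gamma$ depends on $\xi$, so we cannot integrate over $\xi$ with $\Gamma$ fixed. Instead we compare $\rho_w$ pointwise with $\rho_v$ for a real $v$.

**Lemma 4:** Let $\eta=qw_0^2=1/(400qd)$. If $w\in\mathbb C$, $s\ge1$ and $s|w|\le w_0$, then

$$E_0\big[1_{\mathcal E}\,|\rho_w|^s\exp(\eta\,\xi'\Gamma\xi)\big]\le2 .$$

**Proof:** Put $v=s\operatorname{Re}w+20\eta$, so that $|v|\le2w_0$. On $\mathcal E$, each eigenvalue $\gamma$ of $\Gamma$ satisfies

$$|w|\gamma\le0.1,\qquad|v|\gamma\le0.2,\qquad s|w|^2\gamma^2\le2\eta\gamma,\qquad v^2\gamma^2\le8\eta\gamma .$$

From $x/(1+x)=x-x^2/(1+x)$ we get

$$s\operatorname{Re}\frac{w\gamma}{1+w\gamma}\le(s\operatorname{Re}w+3\eta)\gamma,\qquad \frac{v\gamma}{1+v\gamma}\ge(s\operatorname{Re}w+10\eta)\gamma .$$

Also $-s\log|1+w\gamma|\le(-s\operatorname{Re}w+2\eta)\gamma$ and $\log(1+v\gamma)\le v\gamma$. Summing in an eigenbasis of $\Gamma$,

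$$\log\frac{|\rho_w|^s}{\rho_v}\le11\eta\operatorname{tr}\Gamma-\tfrac72\eta\,\xi'\Gamma\xi\le\log2-\eta\,\xi'\Gamma\xi .$$

It remains to show $E_0[1_{\mathcal E}\rho_v]\le1$, where $v$ may be negative. Form $\Gamma^{(t)}$ and $\rho_v^{(t)}$ from the effective decisions up to time $t$. Set $\rho_v^{(t)}=0$ if $\mathbf I+v\Gamma^{(t)}$ is not positive definite. Otherwise $\rho_v^{(t)}$ is the ratio of the $\mathcal N(0,\mathbf I+v\Gamma^{(t)})$ density to the standard normal density.

The matrix $\Gamma^{(t)}$ is fixed before $\xi_t$ is drawn, and $\Gamma^{(t-1)}$ is its leading block. Integrating over $\xi_t$ under $P_0$ therefore gives either $\rho_v^{(t-1)}$ or zero. Thus $\rho_v^{(t)}$ is a nonnegative supermartingale that starts at one. □

We now prove Theorem 2.

*A crude second moment.* In Step 2(b), $z_t$ is a martingale and $E_w|z_L|^2=E_w\operatorname{tr}H_L$. Since $|\alpha_j|\le2$,

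$$E|Z|^2=\sum_{j=1}^q\frac{q\alpha_j^2}{w_j}E_{w_j}\operatorname{tr}H_L\le Cq^5\sqrt d\,\max_{1\le j\le q}E_{w_j}\operatorname{tr}H_L. \tag{A·4}$$

In Step 2(a), the scores are martingale differences and $E|Z|^2\le L\kappa\Lambda$. Using (A·2), in both cases and for every $x_1$,

$$E|Z|^2\le Cq^6\kappa\,\tau V_I. \tag{A·5}$$

*Reduction to a stationary start.* After Step 1, the law of $x_1$ is within $2^{-q}$ of $\pi$ in total variation. By (A·5), replacing it by $\pi$ changes $E[Zf]$ by at most $C\sqrt{\tau V_I}/N$. Here and below $f$ stands for $f(x_{L+1})$. By Lemma 1, it suffices to take $x_1\sim\pi$ and show

$$|E[Zf]-G_L|\le C\sqrt{\tau V_I}/N. \tag{A·6}$$

In Step 2(a) the left side is zero, by the likelihood ratio formula. We turn to Step 2(b).

*The value at $w=0$.* Consider the auxiliary policy that applies (4) to $\xi_t\sim\mathcal N(A_t\vartheta,\mathbf I)$, where $\vartheta\in\mathbb R^d$. By the choice of $c_*$,

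$$E[\operatorname{sgn}\xi_{t,u}\mid y_t]=2\psi_I(y_t,u)'\vartheta+O(|\vartheta|^3).$$

Its action probabilities are thus $\mu(1+\psi_I'\vartheta)+O(|\vartheta|^3)$. They agree to first order with those obtained by adding $\vartheta$ to $\theta_I$.

By (A·1), the score of $\omega$ at $\vartheta=0$ is $\sum_t\iota_tA_t'\xi_t=B_L\Phi'\xi$. Hence

$$G_L=E_0[f\,B_L\Phi'\xi],\qquad E_0|B_L\Phi'\xi|^2\le E_0\operatorname{tr}H_L. \tag{A·7}$$

*Extrapolation.* For $|w|\le w_0$ define

$$\Psi(w)=E_0\big[1_{\mathcal E}\,f\,\rho_w\,B_L\Phi'(\mathbf I+w\Gamma)^{-1}\xi\big].$$

By (A·3), $E[Zf1_{\mathcal E}]=\sum_j\alpha_j\Psi(w_j)$.

On $\mathcal E$ we have $|\Phi'(\mathbf I+w\Gamma)^{-1}\xi|^2\le2\xi'\Gamma\xi$. Also $\|B_L\|^2\le\operatorname{tr}H_L$, and $\sqrt x\le\eta^{-1/2}e^{\eta x}$ for $x\ge0$. By Lemma 4 and (A·2), the expected norm of the integrand is at most

$$C\sqrt{q\kappa^2\Lambda/\eta}\le CN^2\sqrt{\kappa\Lambda},$$

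uniformly on the disc. Cauchy's formula and Fubini's theorem then show that $\Psi$ is analytic inside the disc. Its $k$th Taylor coefficient has norm at most $CN^2\sqrt{\kappa\Lambda}\,w_0^{-k}$.

The numbers $\alpha_j=\prod_{i\ne j}i^2/(i^2-j^2)$ are the Lagrange weights for evaluation at zero from the nodes $w_1,\dots,w_q$. They reproduce polynomials of degree less than $q$. Since $w_j\le w_0/2$,

$$\Big|\sum_j\alpha_j\Psi(w_j)-\Psi(0)\Big|\le Cq2^{-q}N^2\sqrt{\kappa\Lambda}\le C\sqrt{\tau V_I}/N .$$

The remaining terms are $E[Zf1_{\mathcal E^c}]$ and $G_L-\Psi(0)=E_0[1_{\mathcal E^c}fB_L\Phi'\xi]$. Apply the Cauchy–Schwarz inequality with Lemma 3, (A·2), (A·5) and (A·7). Each term has norm at most $Cq^3\sqrt{\kappa\tau V_I}\,N^{-10}$. This proves (A·6). □

## Appendix B: Proof of Theorem 3

*Second moment of the weight.* By (A·5), replacing the law of $x_1$ by $\pi$ changes $E|Z|^2$ by at most $C\tau V_I$. So let $x_1\sim\pi$. In Step 2(a), $E|Z|^2=L\Lambda=q\tau V_I$.

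In Step 2(b), put $X=\operatorname{tr}H_L$. Under $P_0$ each $y_t$ has law $p$, so $E_0\operatorname{tr}A_t'A_t\le c_*^2\Lambda/\mu_0$. Thus $E_0X\le Cq\kappa\Lambda$, while $X\le Cq\kappa^2\Lambda$ always.

Since $qw_j\le w_0$, Lemma 4 applies with $s=q$. Hölder's inequality and Lemma 3 give

$$E_{w_j}X\le2^{1/q}(\sup X)^{1/q}(E_0X)^{1-1/q}+N^{-20}\sup X\le Cq\kappa\Lambda,$$

because $\kappa^{1/q}\le e$. Now (A·4) gives $E|Z|^2\le Cq^6\sqrt d\,\kappa\Lambda=Cq^6\tau V_I$.

*Averaging the blocks.* Condition on everything before a block. In Step 3 the learner follows $\mu$, so

$$E[Zr]=E[Z\bar r(x_{L+1})],\qquad E|Zr|^2\le4E|Z|^2.$$

The state at the last decision of Step 1 has law within $2^{-q}$ of $\pi$. Under $\pi$, the mean of $\psi_I^\circ r^\circ$ is $\pi'\nabla_I\bar r$.

By Theorem 2 and (3), the output $Zr+\psi_I^\circ r^\circ$ therefore estimates $\nabla_IR$ with conditional bias at most $C\sqrt{\tau V_I}/N$. Its conditional second moment is at most $C\ell^6\tau V_I$. The same holds for $\nabla_ID$. In particular,

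$$|\nabla R|^2+|\nabla D|^2\le C\ell^6\tau V. \tag{A·8}$$

Suppose $n\ge1$. The outputs minus their conditional means are martingale differences, and $n\le T/\tau\le N$. Summing over groups,

$$E|\Delta_R-\nabla R|^2+E|\Delta_D-\nabla D|^2\le C\ell^6\tau V/n .$$

In the same way, $E(\hat R-R)^2+E(\hat D-D)^2\le C/n$. Clipping does not increase these errors, since $|R|\le2$ and $1\le D\le2$.

From $\nabla J=\nabla R/D-R\nabla D/D^2$ we obtain

$$|\Delta-\nabla J|\le C\big(|\Delta_R-\nabla R|+|\Delta_D-\nabla D|\big)+C\big(|\nabla R|+|\nabla D|\big)\big(|\hat R-R|+|\hat D-D|\big).$$

Hence $E|\Delta-\nabla J|^2\le C\ell^6\tau V/n$. There are at most $1+\log_2K\le3\ell$ groups, and a block has $2L+2$ decisions. So $n\ge cT/(\tau\ell^2)$, which gives the claim.

If $n=0$, then $T\le C\tau\ell^2$ and the claim follows from (A·8). □

## Appendix C: Proof of Theorem 4

Notation introduced here is local to this appendix. Fix $d\le K$ and define

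$$\bar\psi=(\psi_k/\sqrt{\lambda_k})_{k\le d},\qquad \Sigma(y)=\sum_u\bar\psi(y,u)\bar\psi(y,u)' .$$

Then $|\bar\psi|^2\le\kappa$ and $E_{y\sim p}\Sigma(y)\preceq\mathbf I/\mu_0$. Under $p$ and $\mu$, the vector $\bar\psi$ has mean zero and covariance $\mathbf I$. Put

$$m=\lfloor\tau/2000\rfloor\ge2,\qquad\varepsilon=\delta/3,\qquad h=\varepsilon m,\qquad c_0=1-(1-\varepsilon)^m .$$

We have $m\ge\tau/4000$, $c\kappa\le h\le\kappa$ and $c_0\ge1-e^{-h}\ge c$.

**The systems.** They are indexed by $a\in[-a_0,a_0]^d$, where $a_0=1/(4\sqrt{\kappa d})$. All holding times equal one. The system repeats the following cycle.

1. A *listening period* lasts $m$ decisions and pays nothing. Each decision receives each of three hidden marks $0,1,2$ independently with probability $\varepsilon$. Marked pairs $(y_t,u_t)$ are stored in the state with their marks.

2. From this record the system computes a vector $s$ and a test result $\chi\in\{0,1\}$. The vector $s$ is the average of $\bar\psi(y_t,u_t)$ over the decisions with mark 0, or zero if there are none. The system draws a bit $\beta$ with
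$$P(\beta=1\mid\text{record})=\tfrac12+\chi\,a's\in[\tfrac14,\tfrac34],$$
and erases the record. This is part of the last listening transition.

3. A *paying period* pays $\beta$ at each decision, and ends after each decision with probability $1/m$.

The observation is a component of the state. We use two versions, with a large constant $C_1$ fixed in Lemma 6.

*Version I.* Observations are independent with law $p$. Let $v_i$ be the sum of $\bar\psi(y_t,u_t)$ over the decisions with mark $i$. The test is
$$\chi=1\{v_1'v_2\le\Theta\},\qquad\Theta=C_1h(\sqrt d+\varepsilon d).$$

*Version II.* One fresh observation $y\sim p$ is kept throughout each listening period. All other observations are independent with law $p$. Let $v\in\mathbb R^M$ be the sum of $\mathbf e_{u_t}-\mu(y,\cdot)$ over the decisions with mark 1, where $\mathbf e_u$ is a coordinate vector. The test is
$$\chi=1\{|v|\le C_1\sqrt h\}.$$

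**Lemma 5:** All these systems belong to $\mathcal M$.

**Proof:** Assumption 1 is immediate. An unmarked action has no influence, and $(1-\varepsilon)^3\ge1-\delta$, which gives Assumption 3. Period lengths do not depend on the observations, so the stationary observation law is $p$.

From any state, a new paying period starts within $2m$ steps with probability at least $1/2$. Its bit is zero with probability at least $1/4$. It lasts until step $3m$ with probability at least $(1-1/m)^{3m}\ge1/64$, and the observation at that step is a fresh draw from $p$. All rows of $P^{3m}$ thus share a component of mass $1/512$. Since $512\cdot3m\le\tau$, Assumption 2 follows. □

Let $X=\sum_t\bar\psi(y_t,u_t)$, summed over one listening period. Given all the pairs $(y_t,u_t)$ of that period, $s$ and $\chi$ are independent. By symmetry, $s$ has conditional mean $c_0X/m$.

In Version I, put $b=\varepsilon X$ and $Q=\|\varepsilon\sum_t\Sigma(y_t)\|_{\rm F}$. Given the pairs, $v_1$ and $v_2$ are independent, with mean $b$ and covariance at most $\varepsilon\sum_t\Sigma(y_t)$. Therefore

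$$E[v_1'v_2\mid\text{pairs}]=|b|^2,\qquad\operatorname{Var}(v_1'v_2\mid\text{pairs})\le2|b|^2Q+Q^2. \tag{A·9}$$

These facts hold for every learner, because nothing visible during a listening period depends on its marks. The law of $Q$ does not depend on the learner. Using $\|\Sigma(y)\|_{\rm F}^2\le M\kappa\operatorname{tr}\Sigma(y)$ and $\kappa\le4000m$,

$$EQ^2\le h^2\|E\Sigma\|_{\rm F}^2+\varepsilon^2mE\|\Sigma\|_{\rm F}^2\le Ch^2d. \tag{A·10}$$

**Lemma 6:** If $C_1$ is large enough, depending only on $\mu_0$, then in both versions the first $d$ coordinates of $\nabla J$ equal

$$\tfrac12\operatorname{diag}(\sqrt{\lambda_1},\dots,\sqrt{\lambda_d})\,Wa,$$

where $W$ does not depend on $a$ and $W\succeq(c_0/2)\mathbf I$.

**Proof:** In this proof the actions follow $\mu$. Both periods have mean length $m$, so $J=P_\theta(\beta=1)/2$. The likelihood ratio formula gives the stated expression with

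$$W=E[\chi Xs']=\frac{c_0}{m}E[\chi XX'].$$

For a unit vector $\zeta$ we have $E(\zeta'X)^2=m$. It suffices to show that $E[(1-\chi)(\zeta'X)^2]\le m/2$.

In Version I, $E(\zeta'X)^4\le3m^2+m\kappa\le Cm^2$. By (A·9) and (A·10),

$$E|v_1'v_2|\le E|b|^2+EQ\le h\varepsilon d+Ch\sqrt d .$$

So $P(\chi=0)\le C/C_1$. The Cauchy–Schwarz inequality gives the bound $Cm/\sqrt{C_1}$.

In Version II, let $\sigma_y^2=E[(\zeta'\bar\psi)^2\mid y]$, so that $E\sigma_y^2=1$. Since $(\zeta'\bar\psi)^2\le\sigma_y^2/\mu_0$, we have $E[(\zeta'X)^4\mid y]\le Cm^2\sigma_y^4$. Also $E[|v|^2\mid y]\le h$, so $P(\chi=0\mid y)\le C_1^{-2}$. The conditional Cauchy–Schwarz inequality gives the bound $Cm/C_1$. □

We now reveal the period boundaries to the learner, which can only help it. For a given cycle, let $\mathcal H$ be everything the learner knows just before the bit is drawn, including its own randomization. Put $\bar s=E[\chi s\mid\mathcal H]$. As a function of the learner's data, $\bar s$ does not depend on $a$, and

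$$P(\beta=1\mid\mathcal H)=\tfrac12+a'\bar s. \tag{A·11}$$

**Lemma 7:** In every cycle $E|\bar s|^2\le C\iota$, where:

(i) $\iota=(\sqrt d+\delta d)/\kappa$ for any learner in Version I;

(ii) $\iota=d/\tau$ for an on-policy learner in Version I;

(iii) $\iota=1/\kappa$ for a reward-only learner in Version II.

**Proof:** (i) The pairs are part of $\mathcal H$, and the current marks are independent of $\mathcal H$. With $\alpha=P(\chi=1\mid\mathcal H)$ we have $\bar s=c_0\alpha b/h$.

When $\chi=1$, we have $|b|^2\le\Theta+\big|v_1'v_2-|b|^2\big|$. By (A·9) and the Cauchy–Schwarz inequality,

$$\alpha|b|^2\le\Theta+\sqrt{\alpha(2|b|^2Q+Q^2)}\le\Theta+\tfrac12\alpha|b|^2+2Q .$$

Thus $|\bar s|^2\le(2\Theta+4Q)/h^2$, whatever actions were chosen. Apply (A·10).

(ii) Here $|\bar s|\le|X|/m$ and $E|X|^2=md$.

(iii) Condition on $\mathcal H$, $y$ and the actions of the period. Let $\alpha$ be the conditional probability that $\chi=1$. Let $\nu\in\mathbb R^M$ be the vector of empirical action frequencies minus $\mu(y,\cdot)$. The vector $v$ has conditional mean $h\nu$ and total variance at most $2h$. Taking expectations in $\chi h|\nu|\le\chi|v|+|v-h\nu|$ gives

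$$\alpha|\nu|\le(C_1+\sqrt2)/\sqrt h .$$

Scores have mean zero under $\mu(y,\cdot)$, so the conditional mean of $\chi s$ is $c_0\alpha\sum_u\nu_u\bar\psi(y,u)$. Its inner product with a unit vector $\zeta$ is at most $C\sqrt{\zeta'\Sigma(y)\zeta/h}$.

For a reward-only learner, $y$ has law $p$ given $\mathcal H$. Averaging over the actions and $y$ gives $\zeta'\bar s\le C/\sqrt h$ for every unit vector $\zeta$. □

We now prove Theorem 4. Start the system at the beginning of a listening period with $y\sim p$. Give the learner $n=\lceil T/m\rceil\le CT/\tau$ complete cycles, continuing with $\mu$ after its $T$ decisions.

The likelihood of its data depends on $a$ only through the $n$ Bernoulli factors (A·11). Each has variance at least $3/16$, and their scores are martingale differences. By Lemma 7, the Fisher information matrix $\mathcal I(a)$ has trace at most $C\iota T/\tau$.

Give the coordinates of $a$ independent cosine-squared priors on $[-a_0,a_0]$. Each prior has Fisher information at most $10/a_0^2=160\kappa d$. For every estimator $\hat a$, the van Trees inequality [19] states that

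$$E(\hat a_k-a_k)^2\ge\big(E\,\mathcal I_{kk}(a)+160\kappa d\big)^{-1},$$

where the expectations include the prior. Summing over $k$ and using the convexity of $1/x$,

$$E|\hat a-a|^2\ge\frac{d^2}{C\iota T/\tau+160\kappa d^2}.$$

Since $d\le\kappa$, the hypothesis on $T$ gives $\kappa d^2\le\iota T/\tau$ in each of the three cases. Hence $E|\hat a-a|^2\ge c\tau d^2/(\iota T)$.

By Lemma 6, any gradient estimate $\Delta$ yields an estimate $\hat a$ with $|\Delta-\nabla J|^2\ge c\lambda_d|\hat a-a|^2$. The risk is therefore at least

$$\frac{c\,\tau\lambda_dd^2}{\iota T}\ge c\,\frac{\tau^2}{T}\,d\,t_d,$$

where $t_d$ equals $\lambda_d\min\{1,\delta\sqrt d\}$, $\lambda_d$ and $\lambda_d\delta d$ in cases (i), (ii) and (iii) respectively.

This holds for every $d\le K$. The theorem follows from

$$\sum_{k\le K}t_k\le\Big(\sum_{k\le K}\frac1k\Big)\max_{d\le K}d\,t_d\le\log(3K)\max_{d\le K}d\,t_d .\qquad□$$
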